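# Convex Clustering in Kernel Spaces Is No Harder Than on the Line: Finite Sample Bounds, Optimal Rates and Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel convex clustering estimates one centroid per observation in a Hilbert space and fuses the centroids along a weighted graph. Its existing error bounds need a penalty large enough to cancel the noise on every edge, which can cost a power of the sample size. We prove that, for every graph, penalty and configuration of centroids, its risk is at most $\pi/2$ times that of the real-valued fused lasso on the same graph, applied to a random projection of the centroids with matching noise. The constant $\pi/2$ is optimal, and the comparison extends to all increasing convex functions of the squared error. From it we derive a dimension-free oracle inequality, valid for every penalty, whose remainder is controlled by the isoperimetric profile of the graph. For bounded kernels, the resulting rates are minimax optimal up to constants on paths, lattices of dimension at least three, expanders and complete graphs. We also give a necessary and sufficient condition on the weights for consistency.

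## 1 Introduction

Convex clustering assigns a centroid to each observation and uses a convex penalty to merge the centroids. Given $x_1,\dots,x_n\in\mathbb R^p$ and a feature map $\phi$ into a separable real Hilbert space $\mathcal H$, kernel convex clustering (KCC) computes

$$
\hat u=\arg\min_{v\in\mathcal H^n}\ \frac12\sum_{i=1}^n\|\phi(x_i)-v_i\|^2+\gamma P(v),\qquad P(v)=\sum_{i<j}w_{ij}\|v_i-v_j\|. \tag{1}
$$

Here $\gamma\ge0$ is a tuning parameter, and the weights $w_{ij}\ge0$ define a graph.

Building on Tan and Witten (2015), Pan et al. (2025) studied (1) when $\phi(x_i)=u_i+\epsilon_i$, with i.i.d. sub-Gaussian errors of second moment $\sigma^2$. Their main theorem states that, with high probability,

$$
\sum_i\|\hat u_i-u_i\|^2\le3\gamma P(u)+\sigma^2\big(1+\sqrt{\log n}\big)\qquad\text{if }\gamma\ge2z_0/w_{\min}. \tag{2}
$$

For a fixed noise law, their $z_0$ works out to be of order $\sqrt{\log n}/n$. The proof needs $w_{ij}\ge w_{\min}>0$ for all pairs.

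Rosen and Xu (2026) have since obtained bounds of this form in $\mathbb R^p$ for all connected graphs, with a threshold on $\gamma$ expressed through commute times. Koo and Molstad (2026) give related bounds for angle-based clustering. A threshold of the same kind appears in Hütter and Rigollet (2016).

On the other hand, much more is known for $\mathcal H=\mathbb R$, where (1) is the fused lasso. Padilla et al. (2018) obtained a rate with exponent $2/3$ on every connected graph, and Sadhanala et al. (2016) studied minimax rates on lattices. Zhang and Chatterjee (2022), Chatterjee and Ghoshal (2026) and Zhang (2026) analysed individual fitted values. The principal tools here are metric entropy and level sets, and neither is directly available in an infinite-dimensional space.

**Contribution.** Our results are the following.

1. We bound the error of KCC by that of the real-valued fused lasso, at every signal and with the optimal constant $\pi/2$ (Theorem 1).
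2. We replace (2) by an oracle inequality for all weights, all $\gamma$, and errors that need not be identically distributed (Theorem 2).
3. We derive explicit rates with matching lower bounds (Theorem 3), and determine exactly which weights give consistency (Theorem 4).

The results are stated in Section 3, compared with earlier rates in Section 4, and proved in the Appendix.

## 2 Proposed Method

### 2.1 A Motivating Example

Take a connected unweighted graph with $I$ edges between clusters, and fix the dimension, noise level and cluster centres. The general bound of Rosen and Xu (2026) on the mean squared error has order $I\sqrt{\log n/n}$. It is uninformative once $I\ge\sqrt n$. We will obtain $n^{-1}+(I/n)^{2/3}$ in any Hilbert space, so $I=o(n)$ suffices.

Allowing different error laws also matters. For the Gaussian kernel, the vectors $\phi(x)$ are linearly independent. Hence, for $c\ne0$, at most one pair satisfies $\phi(x')-\phi(x)=c$. If two centroids differ, the errors can therefore be identically distributed only when they vanish.

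### 2.2 Problem Formulation

Let $n\ge2$ and $\phi(x_i)=u_i+\epsilon_i$, with deterministic $u_i$ and independent mean-zero $\epsilon_i$. Our upper bounds apply to any observations $u+\epsilon$ of this form. The weights are deterministic; weights independent of the errors are covered by conditioning. We write $\|v\|^2=\sum_i\|v_i\|^2$ and $w(S,T)=\sum_{i\in S,j\in T}w_{ij}$.

We consider three conditions, each paired with a real noise vector $\eta$. Throughout, $\tau>0$, and $r_1,\dots,r_n$ are independent uniform signs, independent of everything else.

- **(G)** $\mathbb E\exp(36\|\epsilon_i\|^2/\tau^2)\le2$ for all $i$. Put $\eta=\tau\zeta$ with $\zeta\sim N(0,I_n)$.
- **(B)** Each $\epsilon_i$ takes values in a set of diameter at most $\tau$. Put $\eta=\tau\zeta$ with $\zeta=r$.
- **(S)** Each $\epsilon_i$ has the same law as $-\epsilon_i$. Put $\eta_i=r_i\|\epsilon_i\|$.

The assumption of Pan et al. implies (G); see Appendix B. For the Gaussian kernel, (B) holds with $\tau=\sqrt2$, whatever the laws of the $x_i$.

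### 2.3 A Perspective from the Fused Lasso

Let $Z\in\mathbb R^n$ be centred Gaussian with $\mathbb EZ_iZ_j=\langle u_i,u_j\rangle$. Let $U$ be uniform on $(0,1)$, and take $Z,U,\eta$ independent. Define

$$
\theta=\sqrt{\frac2\pi}\,\frac ZU,\qquad
\hat\theta=\arg\min_{v\in\mathbb R^n}\ \frac12\|\theta+\eta-v\|^2+\gamma P(v). \tag{3}
$$

This problem has the same weights and the same $\gamma$ as (1). It also has the same clusters: almost surely, $\theta_i=\theta_j$ if and only if $u_i=u_j$.

## 3 Theoretical Properties

**Theorem 1.** *Assume (G), (B) or (S). For all weights, all $\gamma\ge0$, all $u\in\mathcal H^n$ and every nondecreasing convex $\psi:[0,\infty)\to[0,\infty)$,*

$$
\mathbb E\,\psi\big(\|\hat u-u\|^2\big)\le\mathbb E\,\psi\Big(\frac\pi2\|\hat\theta-\theta\|^2\Big). \tag{4}
$$

The proof projects the centroids onto a Gaussian direction and rounds each error to the sign of its projection. The two Gaussian identities it uses are classical: the embedding of $\ell_2$ in $L_1$, and the identity behind the little Grothendieck inequality (Rietz, 1974; Alon and Naor, 2006). They compare optimal values. The dilation $1/U$ converts this into a comparison of errors.

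**Proposition 1.** *The following hold already for $\epsilon=0$ and $\psi(x)=x$.*

*(a) The constant $\pi/2$ in (4) cannot be lowered.*

*(b) Even if $\theta$ is replaced by the least favourable real signal, the constant cannot be less than $3/2$.*

*(c) If $1/U$ is replaced by any fixed, nonnegative, integrable random variable independent of $Z$, then (4) fails for every constant.*

**Remark 1.** Fix the weights, $\gamma$, a partition into clusters and the laws of the $\|\epsilon_i\|$. Let $R_{\mathcal H}$ be the supremum of the risk over symmetric errors and over signals constant on each cluster. For $\mathcal H\neq\{0\}$, restriction to a line and Theorem 1 give

$$R_{\mathbb R}\le R_{\mathcal H}\le\tfrac\pi2R_{\mathbb R}.$$

We next turn to the counterpart of (2). Put

$$
\mathcal K=\{z\in\mathbb R^n:\langle z,v\rangle\le P(v)\text{ for all }v\in\mathbb R^n\},\qquad
\delta(t)=\mathbb E\operatorname{dist}^2(\zeta,t\mathcal K).
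$$

Thus $\delta(t)$ is the risk of the fused lasso with penalty $t$ on pure noise. It can be simulated from the graph alone.

To bound $\delta$, fix any partition of the vertices into $k$ connected blocks, not necessarily the true clusters. Its isoperimetric profile is

$$
h(s)=\min\Big\{\frac{w(S,B\setminus S)}{|S|}:\ B\text{ a block},\ S\subset B,\ 1\le|S|\le\min(s,|B|/2)\Big\},
$$

with $\min\emptyset=\infty$.

**Theorem 2.** *Assume (G) or (B).*

*(a) For all weights, all $\gamma\ge0$ and all $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$
\|\hat u-u\|^2\le\inf_{v\in\mathcal H^n}\big\{\|v-u\|^2+4\gamma P(v)\big\}+\pi\tau^2\Big[\delta(\gamma/\tau)+16\log\frac2\alpha\Big].
$$

*In expectation, the last term can be replaced by $\frac\pi2\tau^2\delta(\gamma/\tau)$.*

*(b) Let $m\ge2$ and $\bar\omega(s)=\sqrt{\log(2m/s)/s}$. Put $\omega=\bar\omega$ under (G) and $\omega=\min(1,\bar\omega)$ under (B). Then*

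$$
\delta(t)\le8k+\frac{80n}m\qquad\text{whenever}\qquad t\ge64\int_1^m\frac{\omega(s)}{s\,h(s)}\,ds .
$$

*(c) Under (B), $\delta(t)\le k$ whenever $t\ge2/h(n)$.*

**Remark 2.** In the setting of (2), take $k=1$, so that $h\ge nw_{\min}/2$. Part (b) with $m=n$ recovers (2) up to constants depending on the noise law. Smaller $m$ covers penalties below that threshold. For bounded kernels, part (c) lowers the threshold to $4\tau/(nw_{\min})$, removing the factor $\sqrt{\log n}$.

The function $\delta$ cannot be avoided in (a). If each $x_i$ is uniform on the same two points, at feature distance $\tau$, then $P(u)=0$ and the risk equals $\frac14\tau^2\delta(2\gamma/\tau)$.

**Remark 3.** Part (a) also contains the pseudoinverse bound. Let the graph be connected, with weighted incidence matrix $F$, so that $P(v)=\|F^\top v\|_1$. Let $\varrho$ be the largest row norm of $F^\dagger$. For $t\ge\varrho\sqrt{8\log n}$, a union bound gives $\zeta-\bar\zeta\mathbf 1=FF^\dagger\zeta\in t\mathcal K$ with probability at least $1-n^{-2}$. By Cauchy–Schwarz, $\delta(t)\le3$.

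For the lower bounds, consider a feature map whose range has diameter $\tau\in(0,\infty)$. Let $\mathcal P(V)$ consist of all laws of independent $x_1,\dots,x_n$ whose means $u_i=\mathbb E\phi(x_i)$ satisfy $P(u)\le V$. Define the minimax risk over all estimators,

$$R^*(V)=\inf_{\tilde u}\sup_{\mathcal P(V)}\tfrac1n\mathbb E\|\tilde u-u\|^2 .$$

**Theorem 3.** *Suppose $h(s)\ge\lambda s^{-1/d}$ for all $s\ge1$, where $\lambda>0$ and $d\in[1,\infty]$. Suppose $\nu=V/(n\lambda\tau)\in(0,1]$, and put*

$$
\mathcal R_d(\nu)=\begin{cases}
\nu^{2d/(d+2)},&1\le d<2,\\
\nu\log^{3/2}(e/\nu),&d=2,\\
\nu\log^{1/2}(e/\nu),&2<d\le\infty,\text{ under (G)},\\
\nu\log^{1/d}(e/\nu),&2<d\le\infty,\text{ under (B)}.
\end{cases}
$$

*(a) Under (G) or (B), there is a $\gamma$ depending only on $d,\lambda,\tau,\nu$ such that, whenever $P(u)\le V$,*

$$\tfrac1n\mathbb E\|\hat u-u\|^2\le C_d\,\tau^2\big(k/n+\mathcal R_d(\nu)\big).$$

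*(b) Let $k=1$ and $d\ne2$, and assume $\nu\ge(\log n)/n$ if $d>2$. Suppose that, for some $A\ge1$ and every integer $1\le m\le n/2$, there are at least $n/(Am)$ disjoint sets $S$ of size $m$ with $w(S,S^c)\le A\lambda m^{1-1/d}$. Then, with the rate for (B),*

$$R^*(V)\ge c_{d,A}\,\tau^2\big(1/n+\mathcal R_d(\nu)\big).$$

Finally, let $\kappa_q$ be the minimum total weight between parts, over all partitions of the vertices into $q$ nonempty parts.

**Theorem 4.** *Fix a feature map as above. For any sequence of weighted graphs on $n$ vertices and any $V_n>0$, the following are equivalent.*

*(i) For some $\gamma_n$, KCC satisfies $\sup_{\mathcal P(V_n)}\frac1n\mathbb E\|\hat u-u\|^2\to0$.*

*(ii) $R^*(V_n)\to0$.*

*(iii) $\kappa_{\lceil\varepsilon n\rceil}/V_n\to\infty$ for every $\varepsilon\in(0,1)$.*

**Remark 4.** KCC is therefore uniformly consistent whenever any estimator is. The theorem also corrects Remark 3 of Pan et al., which infers consistency when fewer than $\sqrt n$ weights are positive. Such a graph has $\kappa_{\lceil n/2\rceil}=0$ for large $n$, so no estimator is uniformly consistent on it.

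## 4 Examples

### 4.1 Results on General Connected Graphs

A graph with minimum cut $\lambda>0$ satisfies the hypothesis of Theorem 3 with $k=d=1$. Its mean squared error is at most

$$C\Big[\frac{\tau^2}n+\Big(\frac{\tau^2V}{n\lambda}\Big)^{2/3}\Big].$$

This proves the claim in Section 2.1, and extends the real-valued rate of Padilla et al. (2018) to Hilbert spaces and weighted graphs.

Rosen and Xu (2026) also consider two equal clusters with independent random edges, of probability $p_w$ within clusters and $p_b$ between them. Their consistency result for this model requires $p_w\gg\sqrt{\log n/n}$ and $p_w\gg p_b\sqrt{\log n}$, among other conditions. Theorem 3 needs only

$$p_w\gg(\log n)/n\qquad\text{and}\qquad p_w\gg p_b .$$

Indeed, by Chernoff's inequality and a union bound, each cluster has minimum cut at least $np_w/8$ with probability tending to one. Since $P(u)=O_p(n^2p_b)$, we may take $k=2$, $d=1$ and $\nu\to0$.

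### 4.2 Effect of Increasing Connectivity

The lattice $\{1,\dots,L\}^d$ has $h(s)\ge s^{-1/d}$ (Bollobás and Leader, 1991). It satisfies the condition of Theorem 3(b) with $A=4^d$: pack cubes of side $\lceil m^{1/d}\rceil$ and take the first $m$ vertices of each in lexicographic order.

A graph with $h(n)\ge\lambda$ and weighted degrees at most $A\lambda$, where $A\ge2$, satisfies the condition with $d=\infty$. For every bounded nonconstant feature map, KCC thus attains the following minimax rates in the range of Theorem 3.

| Graph | Order of $R^*(V)/\tau^2$ |
|---|---|
| Path | $1/n+\nu^{2/3}$ |
| Lattice, $d\ge3$ | $1/n+\nu\log^{1/d}(e/\nu)$ |
| Expander or complete graph | $1/n+\nu$ |

The pseudoinverse threshold of Remark 3 gives $\nu\sqrt{n\log n}$ in the first row and $\nu\sqrt{\log n}$ in the other two.

### 4.3 Case Study on Ordered Observations

Theorem 1 also gives bounds that do not grow with the distances between centroids.

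**Corollary 1.** *Assume (G) or (B). On the unit-weight path, let $u$ be constant on consecutive segments of lengths $n_1,\dots,n_k$. For every $\gamma>0$,*

$$
\mathbb E\|\hat u-u\|^2\le C\Big[\sum_{l=1}^k\Big(\tau^2\log(en_l)+\frac{\gamma^2}{n_l}\Big)+\frac{n\tau^4}{\gamma^2}\Big].
$$

For segments of comparable lengths, $\gamma=\tau\sqrt{n/k}$ gives mean squared error $O(\tau^2k\log(en/k)/n)$ in every Hilbert space.

## 5 Conclusion

Passing from the real line to a Hilbert space costs convex clustering at most a factor $\pi/2$, in the sense of Theorem 1. This makes level-set and cut arguments available for kernel methods. We used them to obtain bounds for every penalty, optimal rates on several graph families, and an exact criterion for consistency. Appendix D lists the cases left open.

# Appendix

## A Problem Statement

For $u,e\in\mathcal H^n$, define

$$
\Phi_{u,e}(v)=2\langle e,v\rangle-2\gamma\,[P(u+v)-P(u)]-\|v\|^2,\qquad G(u,e)=\max_v\Phi_{u,e}(v)\ge0 .
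$$

The maximiser $\Delta(u,e)$ is the error $\hat u-u$ for the data $u+e$. As a maximum of affine functions, $G$ is convex in $e$. We use the same notation when $\mathcal H=\mathbb R$.

The next lemma collects standard facts about proximal maps. Part (b) is the derivative formula for the Moreau envelope. Bounds like (c) appear in Hütter and Rigollet (2016) and Oymak and Hassibi (2016).

**Lemma 1.** *For all $u,e,v\in\mathcal H^n$:*

*(a) $\|\Delta(u,e)\|^2\le G(u,e)$.*

*(b) $G(u,e)=\int_0^1\|\Delta(u/s,e)\|^2\,ds$.*

*(c) $\|\Delta(u,e)\|^2\le\|v-u\|^2+4\gamma P(v)+\|\Delta(0,e)\|^2$. For $\mathcal H=\mathbb R$, $\|\Delta(0,e)\|=\operatorname{dist}(e,\gamma\mathcal K)$.*

*Proof.* (a) Strong concavity gives $\Phi_{u,e}(\Delta)\ge\Phi_{u,e}(0)+\|\Delta\|^2$, and $\Phi_{u,e}(0)=0$.

(b) By homogeneity of $P$,

$$
g(s):=sG(u/s,e)=\max_v\Big\{2\langle e,v\rangle-2\gamma[P(u+v)-P(u)]-\frac{\|v\|^2}s\Big\}.
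$$

The maximiser $v_s=s\Delta(u/s,e)$ is continuous in $s>0$, because proximal maps are Lipschitz. For $s<s'$, evaluating each objective at the other's maximiser gives

$$
(1/s-1/s')\|v_s\|^2\le g(s')-g(s)\le(1/s-1/s')\|v_{s'}\|^2 .
$$

Hence $g'(s)=\|\Delta(u/s,e)\|^2$. Since $P$ is Lipschitz, $G(\cdot,e)$ is bounded, so $g(0+)=0$. Integrating over $(0,1)$ gives (b).

(c) Define $\mathcal K_{\mathcal H}\subset\mathcal H^n$ as $\mathcal K$ was defined in $\mathbb R^n$. Let $z$ and $z'$ be the projections of $u+e$ and $e$ onto $\gamma\mathcal K_{\mathcal H}$. Moreau's decomposition gives $\Delta:=\Delta(u,e)=e-z$ and $\Delta':=\Delta(0,e)=e-z'$.

Put $f=\Delta-\Delta'=z'-z$. The projection inequality for $z$ gives $\langle f,u+\Delta\rangle\le0$. Also $|\langle f,v\rangle|\le2\gamma P(v)$. Therefore

$$
\begin{aligned}
\|\Delta\|^2-\|\Delta'\|^2&=2\langle f,\Delta\rangle-\|f\|^2\\
&\le-2\langle f,v\rangle+2\langle f,v-u\rangle-\|f\|^2\le4\gamma P(v)+\|v-u\|^2.\qquad\blacksquare
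\end{aligned}
$$

## B Necessary Assumptions

Sub-Gaussianity with respect to a trace-class operator $\Gamma$, as assumed by Pan et al., means that $\mathbb Ee^{\langle z,\epsilon_i\rangle}\le e^{L^2\langle\Gamma z,z\rangle/2}$ for all $z$. Integrate this over Gaussian $z$ in finite-dimensional spans of eigenvectors, and pass to the limit. With $\mu_j$ the eigenvalues of $\Gamma$, we get

$$
\mathbb E\exp\Big(\frac{\|\epsilon_i\|^2}{4L^2\operatorname{tr}\Gamma}\Big)\le\prod_j\Big(1-\frac{\mu_j}{2\operatorname{tr}\Gamma}\Big)^{-1/2}\le\sqrt2 .
$$

So (G) holds with $\tau=12L\sqrt{\operatorname{tr}\Gamma}$. No Bernstein condition is needed.

**Lemma 2.** *Let $a=\epsilon-\epsilon'$, where $\epsilon'$ is an independent copy of $\epsilon$. Under (G) or (B), every convex $F:\mathbb R^n\to[0,\infty)$ satisfies*

$$\mathbb EF(r_1\|a_1\|,\dots,r_n\|a_n\|)\le\mathbb EF(\tau\zeta).$$

*Proof.* By independence we may replace one coordinate at a time, so it suffices to treat $F$ of one variable. The map $y\mapsto\mathbb EF(r_1y)$ is even and convex, hence nondecreasing on $[0,\infty)$. This settles (B).

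Under (G), $\mathbb Ee^{9\|a_1\|^2/\tau^2}\le(\mathbb Ee^{18\|\epsilon_1\|^2/\tau^2})^2\le2$. Thus, for $x\ge0$ and $g\sim N(0,1)$,

$$
\mathbb P\big(\|a_1\|>0.4\tau(1+x)\big)\le2e^{-1.44(1+x)^2}\le\sqrt{2/\pi}\,e^{-(1+x)^2/2}\le\mathbb P(|g|>x).
$$

By this stochastic domination, $\mathbb EF(r_1\|a_1\|)\le\mathbb EF(0.4\tau(\operatorname{sign}g+g))$.

With $c=\sqrt{\pi/2}$, we have $\operatorname{sign}g=c\,\mathbb E[g\mid\operatorname{sign}g]$. So $\operatorname{sign}g+g$ is a convex combination of $(1+c)g$ and its conditional mean given $\operatorname{sign}g$. Jensen's inequality bounds the last expectation by $\mathbb EF(0.4(1+c)\tau g)$. This is at most $\mathbb EF(\tau g)$, since $0.4(1+c)<1$. ∎

## C Theoretical Proofs

### C.1 Proof of Theorem 1

**Rounding a fixed error vector.** Fix $e\in\mathcal H^n$, and let $\mathcal H_0$ be the span of all the $u_i$ and $e_i$. Projecting each $v_i$ onto $\mathcal H_0$ does not decrease $\Phi_{u,e}(v)$. So the maximum may be taken over $\mathcal H_0^n$.

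Let $\xi$ be standard Gaussian in $\mathcal H_0$. For $a\in\mathcal H_0$, put

$$
\tilde a=\sqrt{2/\pi}\,\langle\xi,a\rangle,\qquad a^\sharp=\|a\|\operatorname{sign}\langle\xi,a\rangle .
$$

For all $a,b\in\mathcal H_0$,

$$
\|b\|=\tfrac\pi2\mathbb E|\tilde b|,\qquad\|b\|^2=\tfrac\pi2\mathbb E\,\tilde b^2,\qquad\langle a,b\rangle=\tfrac\pi2\mathbb E\,a^\sharp\tilde b .
$$

The first two are Gaussian moments. For the third, split $b$ into a multiple of $a$ and an orthogonal part. The orthogonal part contributes zero by independence.

The three identities have the same constant. Applying them term by term gives $\Phi_{u,e}(v)=\frac\pi2\mathbb E\,\Phi_{\tilde u,e^\sharp}(\tilde v)$ for every $v\in\mathcal H_0^n$. Hence

$$
G(u,e)\le\tfrac\pi2\,\mathbb E_\xi\,G(\tilde u,e^\sharp). \tag{5}
$$

**Introducing random signs.** Fix $a\in\mathcal H^n$ and take $e_i=r_ia_i$. The space $\mathcal H_0$ does not depend on $r$. Given $\xi$, the vector $e^\sharp$ almost surely has the law of $(r_i\|a_i\|)_i$. It is therefore independent of $\tilde u$, which has the law of $Z'=\sqrt{2/\pi}\,Z$. By (5) and Jensen's inequality,

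$$
\mathbb E\,\psi\big(G(u,(r_ia_i)_i)\big)\le\mathbb E\,\psi\big(\tfrac\pi2G(Z',(r_i\|a_i\|)_i)\big). \tag{6}
$$

**Averaging over the errors.** Take $a=\epsilon$ under (S), and $a=\epsilon-\epsilon'$ otherwise. In both cases $a$ has the same law as $(r_ia_i)_i$. Since $\psi\circ G$ is convex in its second argument, $\mathbb E\psi(G(u,\epsilon))\le\mathbb E\psi(G(u,a))$.

Now apply Lemma 1(a), then (6), and then Lemma 2 in cases (G) and (B). This gives

$$
\mathbb E\,\psi(\|\hat u-u\|^2)\le\mathbb E\,\psi\big(\tfrac\pi2G(Z',\eta)\big).
$$

By Lemma 1(b), $G(Z',\eta)=\mathbb E[\|\hat\theta-\theta\|^2\mid Z,\eta]$. One more application of Jensen's inequality proves (4). ∎

### C.2 Proof of Proposition 1

Take $\gamma=1$. If $u_i\ne u_j$ on every edge, then $P$ is smooth near $u$. Convexity and Lemma 1(a) give $\|\Delta(tu,0)\|\le\|\nabla P(u)\|$ for all $t>0$. The optimality condition $\Delta=-\nabla P(u+\Delta/t)$ then gives $\Delta(tu,0)\to-\nabla P(u)$ as $t\to\infty$. Any valid constant in (4) is therefore at least $\|\nabla P(u)\|^2/\mathbb E\|\nabla P(Z)\|^2$.

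(a) Take a star with centre $u_0=0$. Draw its $N$ leaves $u_j$ independently and uniformly from the unit sphere of $\mathbb R^D$, and set $w_{0j}=(1+u_{j,1})/N$. The leaves contribute at most $4/N$ to each squared gradient.

Write $Z_j=\langle\xi,u_j\rangle$ and $c_D=\mathbb E|u_{1,1}|$. By the law of large numbers, the gradients at the centre converge almost surely to $-\mathbf e_1/D$ and $-c_D\xi_1/\|\xi\|$, respectively. By bounded convergence, for almost every sequence of leaves the ratio tends to $1/(Dc_D^2)$. This tends to $\pi/2$ as $D\to\infty$.

(b) Take the unit-weight complete graph and orthonormal $u_i$. Then $\|\nabla P(u)\|^2=n^2(n-1)/2$. For real $v$ with order statistics $v_{(i)}$,

$$P(v)=\sum_i(2i-n-1)v_{(i)}\le\sqrt{n(n^2-1)/3}\,\|v\|.$$

Every noiseless real error $z$ lies in $\mathcal K$, so $\|z\|^2\le P(z)$ and hence $\|z\|^2\le n(n^2-1)/3$. The ratio of the two quantities tends to $3/2$.

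(c) Let $W$ replace $1/U$. Take a star in $\mathbb R^2$ with centre $\beta\mathbf e_2$, with $N$ leaves at each of $\pm\mathbf e_1$, and with weights $1/N$. In both problems each leaf moves by at most $1/N$, and the centre by at most $2$. By strong convexity, as $N\to\infty$ the squared errors converge, uniformly in $(Z,W)$, to those with the leaves held fixed.

In the plane, the fitted centre is then $t\mathbf e_2$, where $\beta-t=2t/\sqrt{1+t^2}$. Its squared error is asymptotic to $4\beta^2/9$ as $\beta\downarrow0$.

On the line, the centre moves only if $|\xi_1|<\beta|\xi_2|$, and then by at most $\min(2,W\beta|\xi_2|)$. Its risk is at most

$$\beta\,\mathbb E\big[|\xi_2|\min(2,W\beta|\xi_2|)^2\big].$$

This is $o(\beta^2)$ by dominated convergence, since $\min(2,x)^2\le2x$ and $\mathbb EW<\infty$. ∎

### C.3 Proof of Theorem 2

**Part (a).** By Lemma 1(c), it suffices to bound $\|\Delta(0,\epsilon)\|^2$. Put $t=\gamma/\tau$ and $Y=\operatorname{dist}(\zeta,t\mathcal K)$. Theorem 1 with $u=0$ gives

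$$\mathbb E\psi(\|\Delta(0,\epsilon)\|^2)\le\mathbb E\psi(\tfrac\pi2\tau^2Y^2).$$

Taking $\psi(x)=x$ proves the bound in expectation.

The variable $Y$ is a convex 1-Lipschitz function of $\zeta$. For Gaussian or Rademacher $\zeta$, such a function satisfies $\mathbb P(Y>\mathbb EY+x)\le e^{-x^2/8}$ (Boucheron et al., 2013, Theorems 5.6 and 6.10). Since $Y^2\le2\delta(t)+2(Y-\mathbb EY)_+^2$, we obtain $\mathbb Ee^{Y^2/32}\le2e^{\delta(t)/16}$. Now take $\psi(x)=e^{x/(16\pi\tau^2)}$ and apply Markov's inequality.

**Reduction to one block.** Let $P_B$ and $\mathcal K_B$ refer to the subgraph induced by a block $B$, and put $b=|B|$. Since $P\ge\sum_BP_B$, we have

$$\delta(t)\le\sum_B\mathbb E\operatorname{dist}^2(\zeta_B,t\mathcal K_B).$$

A singleton contributes $1$. So assume $b\ge2$, and write $\zeta$ for $\zeta_B$. If $f\ge0$ on $B$ has support of size at most $\min(s,b/2)$, integration over its level sets gives

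$$P_B(f)\ge h(s)\sum_if_i. \tag{7}$$

**Part (c).** Let $\mu$ be a median of $v\in\mathbb R^B$. Applying (7) to $(v-\mu)_+$ and $(v-\mu)_-$ gives

$$\langle\zeta-\bar\zeta\mathbf 1,v\rangle\le2\sum_i|v_i-\mu|\le2P_B(v)/h(n).$$

Thus $\zeta-\bar\zeta\mathbf 1\in t\mathcal K_B$, and the block contributes at most $\mathbb E\|\bar\zeta\mathbf 1\|^2=1$.

For part (b) we construct averaging operators. Duality with metrics follows Leighton and Rao (1999), and the integrated profile is in the spirit of Lovász and Kannan (1999). Put

$$\Lambda(s)=\int_1^s\frac{dx}{x\,h(x)}.$$

**Lemma 3.** *For $1\le s\le b/2$, there is a doubly stochastic matrix $Q$ on $B$, with entries at most $1/s$, such that*

$$\sum_{i,j}Q_{ij}|v_i-v_j|\le4\Lambda(s)P_B(v)\qquad\text{for all }v\in\mathbb R^B.$$

*Proof.* Since $B$ is connected, the pseudometrics $\ell$ on $B$ with $\sum_{i<j}w_{ij}\ell_{ij}\le1$ form a compact convex set. By the minimax theorem, it suffices to show for each such $\ell$ that

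$$T(s):=\min_Q\sum_{i,j}Q_{ij}\ell_{ij}\le4\Lambda(s).$$

The function $T$ is continuous and piecewise linear in $1/s$, and $T(1)=0$. Linear programming duality gives

$$
T(s)=\max_{a,c\in\mathbb R^B}\Big\{\sum_ia_i+\sum_jc_j-\frac1s\sum_{i,j}f_{ij}\Big\},\qquad f_{ij}=(a_i+c_j-\ell_{ij})_+ .
$$

Fix a noninteger $s$ at which $T$ is differentiable, and a maximiser $(a,c)$. As a function of $s$, its dual objective touches $T$ from below. Hence $T'(s)=s^{-2}\sum_{i,j}f_{ij}$.

Optimality in $c_j$ forces $c_j$ to be the $\lceil s\rceil$-th smallest of the numbers $\ell_{ij}-a_i$, $i\in B$. So each column of $f$ has at most $s$ nonzero entries, and by the same argument so does each row. The triangle inequality also gives $|c_j-c_l|\le\ell_{jl}$.

It follows that $|f_{ij}-f_{il}|\le2\ell_{jl}$, and that this difference is nonzero for at most $2s$ indices $i$. Applying (7) to each row,

$$
h(s)\sum_{i,j}f_{ij}\le\sum_{j<l}w_{jl}\sum_i|f_{ij}-f_{il}|\le4s .
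$$

Thus $T'(s)\le4/(sh(s))$, and integration finishes the proof. ∎

For this $Q$, we have $\langle(I-Q)x,v\rangle=\sum_{i,j}Q_{ij}x_j(v_j-v_i)$. Therefore

$$(I-Q)x\in4\Lambda(s)\|x\|_\infty\,\mathcal K_B. \tag{8}$$

**Part (b): decomposing the noise.** Let $J$ be the largest integer with $2^J\le\min(m,b/2)$. Let $Q_j$ be the matrix of Lemma 3 for $s=2^j$, with $Q_0=I$.

Under (G), set $j_0=0$. Under (B), let $j_0$ be the least $j\in\{0,\dots,J\}$ with $\bar\omega(2^j)\le1$, or $J$ if there is none. Put $y_{j_0}=Q_{j_0}\zeta$ and $y_{j+1}=Q_{j+1}y_j$. Then

$$\zeta=(I-Q_{j_0})\zeta+\sum_{j=j_0}^{J-1}(I-Q_{j+1})y_j+y_J .$$

Let $y_j^\circ$ be $y_j$ with each coordinate clipped to $[-\beta_j,\beta_j]$, where $\beta_j=2\bar\omega(2^j)$. Define

$$z=(I-Q_{j_0})\zeta+\sum_{j=j_0}^{J-1}(I-Q_{j+1})y_j^\circ .$$

**Showing that $z\in t\mathcal K_B$.** The first term of $z$ vanishes under (G), and $\|\zeta\|_\infty=1$ under (B). By (8), $z\in t_0\mathcal K_B$, where

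$$
t_0=4\int_1^{2^J}\frac{M(s)}{s\,h(s)}\,ds,\qquad M(s)=\mathbf 1\{s<2^{j_0}\}+\sum_{j=j_0}^{J-1}\beta_j\mathbf 1\{s<2^{j+1}\}.
$$

The function $\bar\omega$ is decreasing, and $\bar\omega(s/2)\le2\bar\omega(s)$ for $s\le m$. Comparison with a geometric series gives $\sum_{j=i}^{J-1}\beta_j\le7\bar\omega(2^i)$. There are two cases.

- If $2^i\le s<2^{i+1}$ with $j_0\le i<J$, then $M(s)\le14\bar\omega(s)=14\omega(s)$.
- If $1\le s<2^{j_0}$, then $M(s)\le8$. Moreover $\bar\omega(s)\ge\bar\omega(2^{j_0-1})/2>1/2$, so $\omega(s)\ge1/2$.

In both cases $M(s)\le16\omega(s)$. Hence $t_0\le t$.

**Bounding $\zeta-z$.** We have $y_j=Q_jQ'\zeta$ for a doubly stochastic $Q'$. Each row of $Q_jQ'$ is a probability vector with entries at most $2^{-j}$. So each coordinate $y_{j,i}$ is sub-Gaussian with variance proxy $2^{-j}$, and

$$
\mathbb E(|y_{j,i}|-\beta_j)_+^2\le\int_0^\infty4x\,e^{-2^{j-1}(\beta_j^2+x^2)}\,dx=\frac{2^j}{m^2}.
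$$

Also $\mathbb E\|y_J\|^2\le b2^{-J}\le\max(2b/m,4)$ and $\|I-Q_j\|_{\rm op}\le2$. Minkowski's inequality gives

$$
\big(\mathbb E\|\zeta-z\|^2\big)^{1/2}\le\frac{2\sqrt b}m\sum_{j=0}^{J-1}2^{j/2}+\sqrt{\frac{2b}m}+2\le6.25\sqrt{\frac bm}+2 .
$$

The block therefore contributes at most $80b/m+8$. Summing over blocks proves (b). ∎

### C.4 Proof of Theorem 3

**Upper bounds.** Put $I_m=\int_1^m\omega(s)s^{1/d-1}\,ds$ and $\gamma=64\tau I_m/\lambda$. Theorem 2, with $v=u$, gives

$$\tfrac1n\mathbb E\|\hat u-u\|^2\le C\tau^2(\nu I_m+1/m+k/n).$$

For $d<2$, substituting $s=mx$ gives $I_m\le C_dm^{1/d-1/2}$. Take $m=2\nu^{-2d/(d+2)}$.

For $d\ge2$, take $m=2/\nu$ and write $L=\log(2m)$. Then $I_m\le L^{3/2}$ for $d=2$, and $I_m\le C_d\sqrt L$ for $d>2$. Under (B) with $2<d<\infty$,

$$I_m\le\int_1^Ls^{1/d-1}\,ds+\sqrt L\int_L^\infty s^{1/d-3/2}\,ds\le C_dL^{1/d}.$$

Under (B) with $d=\infty$, use Theorem 2(c) with $\gamma=2\tau/\lambda$ instead. This proves (a).

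**Lower bounds.** We use a standard Bayes risk argument.

**Lemma 4.** *For every $V\ge0$, $R^*(V)\ge c\tau^2/n$. Further, let $S_{gl}$, for $g\le q$ and $l\le N$ with $N\ge2$, be disjoint vertex sets with sizes in $[m_0,m]$. Suppose $0<a\le1/2$ and*

$$8a^2m\le\log N,\qquad\tau a\sum_g\max_l\,w(S_{gl},S_{gl}^c)\le V.$$

*Then $R^*(V)\ge\tau^2a^2qm_0/(28n)$.*

*Proof.* Choose points $x,x'$ with $\|\phi(x)-\phi(x')\|\ge\tau/2$. Let $x_i=x'$ with probability $p_i$, and $x_i=x$ otherwise. Then $u_i=\phi(x)+p_i(\phi(x')-\phi(x))$.

For the first claim, apply Le Cam's two-point bound to $p\equiv1/2$ and $p\equiv1/2+1/(4\sqrt n)$. Both have $P(u)=0$, and their $\chi^2$-divergence is at most $e^{1/4}-1$.

For the second claim, choose one index $l$ uniformly and independently in each group $g$. Set $p_i=1/2+a$ on the chosen sets and $p_i=1/2$ elsewhere. Every such law lies in $\mathcal P(V)$.

Fix a group. Let $L_l$ be the likelihood ratio of its $l$-th choice against $p\equiv1/2$, and let $\mathbb E_0$ denote expectation under the latter. Then $\mathbb E_0L_l^2\le(1+4a^2)^m\le\sqrt N$. The posterior probabilities $\pi_l=L_l/\sum_{l'}L_{l'}$ satisfy

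$$\mathbb E\max_l\pi_l=\frac1N\mathbb E_0\max_lL_l\le\frac1N\Big(\sum_l\mathbb E_0L_l^2\Big)^{1/2}\le2^{-1/4}.$$

The Bayes risk is the expected posterior variance. The group therefore contributes at least

$$\tfrac14\tau^2a^2m_0\,\mathbb E\sum_l\pi_l(1-\pi_l)\ge\tfrac14\tau^2a^2m_0(1-2^{-1/4})\ge\tau^2a^2m_0/28 .$$

Summing over groups proves the claim. ∎

To prove (b), put $\beta=2d/(d+2)$, with $\beta=2$ if $d=\infty$, and let $m=\lceil\nu^{-\beta}\rceil$. If $m\le n/(2A)$, apply Lemma 4 with

$$m_0=m,\qquad N=2,\qquad q=\lfloor n/(2Am)\rfloor,\qquad a=1/(4\sqrt m).$$

Its last hypothesis holds because $\tau aqA\lambda m^{1-1/d}\le\tau\lambda n\,m^{-1/\beta}\le V$. It gives $R^*(V)\ge c\tau^2\nu^\beta$. If $m>n/(2A)$, then $\nu^\beta\le4A/n$, and the same bound follows from $R^*(V)\ge c\tau^2/n$. This settles $d<2$. It also settles $d>2$ when $\nu\ge\nu_0$, for any fixed $\nu_0>0$.

Now let $d>2$ and $(\log n)/n\le\nu\le\nu_0$, with $\nu_0$ small in terms of $A$. This forces $n$ to be large. Take

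$$
m_0=m=\lceil\log(e/\nu)\rceil,\quad q=\lceil\nu nm^{1/d-1}\rceil,\quad N=\Big\lfloor\frac n{Amq}\Big\rfloor,\quad a=\frac1{4A}.
$$

Since $m\le3\log n\le n/2$, we have $\nu nm^{1/d-1}\ge1/3$, and so $q\le4\nu nm^{1/d-1}$. Hence $\tau aqA\lambda m^{1-1/d}\le V$. For small $\nu_0$,

$$N\ge\lfloor1/(4A\nu m^{1/d})\rfloor\ge e^{m/2},$$

so $8a^2m\le\log N$. Lemma 4 gives $R^*(V)\ge c\tau^2qm/n\ge c\tau^2\nu m^{1/d}$, as required. ∎

### C.5 Proof of Theorem 4

Clearly (i) implies (ii).

**(ii) implies (iii).** Suppose that for some $\varepsilon\in(0,1)$ and $M>0$, we have $\kappa_q\le MV_n$ along a subsequence, where $q=\lceil\varepsilon n\rceil$. In an optimal partition, at least $q/2$ parts have size at most $2/\varepsilon$. The boundary weights of all the parts sum to $2\kappa_q$.

Arrange the small parts into $\lfloor q/4\rfloor$ pairs. Apply Lemma 4 to these groups with

$$N=2,\qquad m_0=1,\qquad m=2/\varepsilon,\qquad a=\min\{\sqrt\varepsilon/6,\ 1/(2M\tau)\}.$$

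It shows that $R^*(V_n)$ stays bounded away from zero along the subsequence.

**(iii) implies (i).** Fix $\varepsilon$, and put $q=\lceil\varepsilon n\rceil$ and $\lambda=\kappa_q/n$. For large $n$, $\lambda>0$. As in Benczúr and Karger (1996), start from a single block and repeatedly split any block that has a cut of weight less than $\lambda$.

Reaching $q$ blocks would cost less than $(q-1)\lambda<\kappa_q$, which is impossible. So the process stops with $k<\varepsilon n$ connected blocks and $h(s)\ge\lambda/s$. Theorem 3(a) applies with $d=1$ and $\nu=V_n/(\tau\kappa_q)\to0$. Hence

$$\limsup_n\ \inf_\gamma\sup_{\mathcal P(V_n)}\tfrac1n\mathbb E\|\hat u-u\|^2\le C\tau^2\varepsilon .$$

Since $\varepsilon$ is arbitrary, (i) follows. ∎

### C.6 Proof of Corollary 1

By Theorem 1, it suffices to prove the bound for every real $\theta$ constant on the given segments, with noise $\eta=\tau\zeta$. We use an interval argument of the kind in Zhang and Chatterjee (2022).

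Fix $i$ in a segment $[a,b]$ of length $n_l$. Let $S\ni i$ be the maximal subinterval of $[a,b]$ on which $\hat\theta\ge\hat\theta_i$. Sum the optimality conditions over $S$. Edges inside $S$ cancel. An edge leaving $S$ within the segment contributes $-\gamma$, and an edge leaving the segment contributes at most $\gamma$. Thus

$$\hat\theta_i-\theta_i\le\bar\eta_S+c_S\gamma/|S|,$$

where $c_S$ is $2$, $0$ or $-2$ according as $S$ reaches both ends of the segment, one end, or neither. We bound the second moment of the positive part, maximised over $S$, in each case.

- **Both ends.** It is at most $2\tau^2/n_l+8\gamma^2/n_l^2$.
- **One end.** Sample means form a reverse martingale. Doob's inequality gives at most $4\tau^2/(i-a+1)+4\tau^2/(b-i+1)$.
- **Neither end.** Exceeding $x>0$ requires $\sum_{j\in S}(\eta_j-x)>2\gamma$. Then one of the two walks with steps $\eta_j-x$, going right from $i$ or left from $i-1$, exceeds $\gamma$. Since $\mathbb Ee^{2x(\eta_j-x)/\tau^2}\le1$, Ville's inequality bounds this probability by $2e^{-2x\gamma/\tau^2}$. Integration gives at most $\tau^4/\gamma^2$.

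The negative part is symmetric. Summing over $i$ proves the corollary. ∎

## D Remarks on Future Works

**Data-dependent weights.** Our probability bounds require weights independent of the errors. They do not cover nearest-neighbour weights computed from the same observations. The penalty in Theorem 3 also depends on $V$.

**The case $d=2$.** Theorem 3 gives no matching lower bound here. On the planar lattice, $\varrho=O(\sqrt{\log n})$ (Hütter and Rigollet, 2016), so Remark 3 gives the rate $\nu\log n$. This is smaller than $\mathcal R_2(\nu)$ when $\nu$ is polynomially small.

**The worst-case constant.** The constant in Theorem 1 is exact. The best constant in Remark 1 lies in $[3/2,\pi/2]$, and we have not determined it.
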